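# A Short Proof of the Complexity Classification of Directed Integer Multiterminal Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the directed maximum integer multiterminal flow problem, let $k$ be the number of terminals, and let $k_L$ be the number of those lying on a directed cycle that avoids all the others. Bentz showed that the problem is NP-hard with unit capacities for $k=k_L=2$ and for $k=3$, $k_L=1$, that it is polynomial for $k_L=0$ and for $k=2$, $k_L=1$, and that it can be approximated within $2\log_2(k_L+2)$. We give a short proof of all these statements, using only the NP-hardness of maximum independent set and the classical theory of maximum flows. One construction gives both hardness results, and one auxiliary network gives all the algorithms. The argument also lowers the approximation ratio for the flow problem to $4$ in general, and to $2$ when $k_L=1$.

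## 1 Introduction

Let $G=(V,A)$ be a simple digraph with positive integer arc capacities, and let $T\subseteq V$ be a set of $k$ *terminals*. A *$T$-path* is a directed path that joins two distinct terminals and contains no other terminal. A *multiterminal flow* assigns nonnegative weights to the $T$-paths so that the total weight through each arc is at most its capacity. Directed MaxIMTF asks for such a flow with integer weights and maximum total weight, denoted by $\mathrm{OPT}$. Allowing paths to pass through terminals would change nothing, since a path can be stopped at the first terminal it reaches. The associated problem MinMTC asks for a minimum capacity *multiterminal cut*, that is, a set of arcs meeting every $T$-path. The capacity of any such cut is at least $\mathrm{OPT}$.

Garg, Vazirani and Yannakakis [7] approximated both problems within a factor logarithmic in $k$. Costa, Létocart and Roupin [4] solved both in acyclic digraphs by splitting the terminals. Bentz [2] called a terminal *lonely* if some directed cycle contains it and no other terminal. Writing $T_L$ for the set of lonely terminals and $k_L=|T_L|$, his main result on Directed MaxIMTF is the following.

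1. The problem is NP-hard with unit capacities when $k=k_L=2$, and also when $k=3$ and $k_L=1$.
2. It is polynomial when $k_L=0$ (as is MinMTC), and also when $k=2$ and $k_L=1$.
3. It has a $2\log_2(k_L+2)$-approximation algorithm.

In [2], part 1 is obtained by two modifications of the two-commodity instance of Even, Itai and Shamir [5]. That instance encodes satisfiability by a chain of two-sided variable gadgets. Two-terminal hardness also follows from the theorem of Fortune, Hopcroft and Wyllie on two disjoint paths [6], and Naves [11] proved a planar version with two opposite demands. These results rest on more elaborate gadgets. Part 3 is obtained in [2] by running the divide-and-conquer algorithm of [7] on a modified graph. The journal version [3] further shows that the two cases of part 1 are NP-hard to approximate within $2-\varepsilon$. We neither use nor reprove that result, and we do not treat the separate polyhedral results of [2] on undirected graphs.

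We first prove part 1 by a direct reduction from maximum independent set (Section 2). From [5] we keep the idea of letting a short path borrow one arc of a long path. The variable gadgets, their chaining, the demands and the intermediate two-commodity problem all disappear. What remains is a union of explicit paths, whose optimum is given by the same formula for two and for three terminals.

We then prove parts 2 and 3 (Section 3). We keep the terminal splitting of [4] and [2], and replace the algorithm of [7] by an average: each lonely terminal tosses a coin to decide whether it sends or receives. This is the familiar random bipartition for maximum directed cut, derandomized by pairwise independence as in [1, 10]. It gives ratio at most $4$, and so answers the question in [2] of whether a constant ratio is possible.

We rely on two classical facts.

- Computing the maximum size $\alpha(H)$ of an independent set in a graph $H$ is NP-hard [9].
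- In a single-source, single-sink network with integer capacities, one can find in polynomial time an integer maximum flow, given as weighted paths, and a cut whose capacity equals its value [12].

## 2 NP-Hardness Proof

Let $H$ be an undirected graph with edge set $E\neq\emptyset$. We may assume that $H$ has no isolated vertex, since each one simply adds $1$ to $\alpha(H)$.

Take three terminals $a,b,c$, a vertex $x_e$ for each edge $e$, and two vertices $p_{ve},q_{ve}$ for each end $v$ of $e$. For each vertex $v$ of $H$, with incident edges $e_1,\dots,e_d$, form the directed path

$$R_v:\quad a\to p_{ve_1}\to q_{ve_1}\to\cdots\to p_{ve_d}\to q_{ve_d}\to c .$$

For each edge $e$ and each end $v$ of $e$, form the directed path

$$Q_{ve}:\quad b\to x_e\to p_{ve}\to q_{ve}\to a .$$

Let $G_3$ be the union of all these paths, with capacity $1$ on every arc. Let $G_2$ be obtained from $G_3$ by identifying $b$ with $c$. Both digraphs are simple and have $O(|E|)$ vertices. An integer multiterminal flow in either one is a family of arc-disjoint $T$-paths.

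**Theorem 1.** *In both $G_2$ and $G_3$, we have $\mathrm{OPT}=|E|+\alpha(H)$.*

*Proof.* Let $I$ be a maximum independent set. Take $R_v$ for every $v\in I$, and for every edge $e$ take one path $Q_{ve}$ with $v\notin I$. These $|I|+|E|$ paths are arc-disjoint.

Conversely, consider any family of arc-disjoint $T$-paths. A $T$-path starting at $a$ must be some $R_v$, because the only arcs that branch off the interior of $R_v$ lead back to $a$. Let $I$ be the set of vertices $v$ such that $R_v$ is in the family, and let $m$ be the number of edges with both ends in $I$.

Every other path of the family starts with an arc $(b,x_e)$, and no two start with the same one. Since $p_{ve}$ has only one outgoing arc, such a path goes on to use the arc $(p_{ve},q_{ve})$ of $R_v$, for some end $v$ of $e$. Hence $e$ has an end outside $I$. The family therefore has at most $|I|+|E|-m$ paths.

Finally, $|I|-m\le\alpha(H)$, since deleting from $I$ one end of each of those $m$ edges leaves an independent set. □

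In both digraphs $a$ is lonely: follow the first two arcs of any $R_v$ and return to $a$. In $G_3$ no arc enters $b$ and no arc leaves $c$, so $k_L=1$. In $G_2$ the terminal $b=c$ is lonely too: follow $b\to x_e\to p_{ve}$ and then the rest of $R_v$. This proves part 1.

**Theorem 2.** *Directed MaxIMTF is NP-hard in simple digraphs with unit capacities, both when $k=k_L=2$ and when $k=3$ and $k_L=1$.*

Adding isolated terminals, or terminals on new disjoint directed triangles, extends this to every fixed pair $(k,k_L)$ with $2\le k_L\le k$, or with $k_L=1$ and $k\geq3$. The remaining cases with $k\ge 2$ are solved below.

## 3 Exact and Approximation Algorithms

The set $T_L$ can be found by one graph search per terminal. Fix $S\subseteq T_L$. We let the terminals of $S$ only send, those of $T_L\setminus S$ only receive, and all other terminals do both. Accordingly, a $T$-path is *$S$-admissible* if it does not start in $T_L\setminus S$ and does not end in $S$.

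Split each terminal $t$ into $t^+$, which keeps the arcs leaving $t$, and $t^-$, which keeps the arcs entering $t$. Using arcs of infinite capacity, join a new source $\sigma$ to $t^+$ whenever $t$ may send, and join $t^-$ to a new sink $\tau$ whenever $t$ may receive. Let $f(S)$ be the maximum flow value from $\sigma$ to $\tau$.

A path from $\sigma$ to $\tau$ has the form $\sigma,s^+,\dots,t^-,\tau$, and contains no other copy of a terminal. If $s=t$, it gives a directed cycle of $G$ showing that $t$ is lonely. This is impossible, since no lonely terminal may both send and receive. So the paths from $\sigma$ to $\tau$ correspond exactly to the $S$-admissible $T$-paths. A maximum flow and a minimum cut now give:

**Theorem 3.** *For each $S\subseteq T_L$, one can find in polynomial time an integer multiterminal flow of value $f(S)$ on $S$-admissible paths, and a set $C_S\subseteq A$ of capacity $f(S)$ that meets every $S$-admissible path. In particular, every multiterminal flow has weight at most $f(S)$ on the $S$-admissible paths.*

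If $k_L=0$, every $T$-path is $\emptyset$-admissible. Theorem 3 then gives a flow and a multiterminal cut of equal value, so both are optimal.

Suppose next that $T=\{t,u\}$ and $T_L=\{t\}$. The $\{t\}$-admissible paths are those from $t$ to $u$, and the $\emptyset$-admissible paths are those from $u$ to $t$. Thus $\mathrm{OPT}\le f(\{t\})+f(\emptyset)$.

A $T$-path from $u$ to $t$ and a $T$-path from $t$ to $u$ cannot share an arc. The tail of that arc would be a nonterminal vertex of both. Switching there from the first path to the second would give a closed walk through $u$ that avoids $t$, making $u$ lonely. Hence the sum of the two flows of Theorem 3 is feasible, and it attains the bound. This proves part 2.

**Theorem 4.** *Directed MaxIMTF and MinMTC are polynomial when $k_L=0$. Directed MaxIMTF is also polynomial when $k=2$ and $k_L=1$.*

For the general case, let $r=\lceil\log_2(k_L+1)\rceil$, and give the lonely terminals distinct nonzero labels $y_t\in\mathbb F_2^{\,r}$. For $z\in\mathbb F_2^{\,r}$, put

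$$S_z=\{t\in T_L:\ z\cdot y_t=1\}.$$

Any two labels are linearly independent. So, for uniformly random $z$, the events $t\in S_z$ have probability $1/2$ and are pairwise independent. A $T$-path with $j$ lonely ends is therefore $S_z$-admissible with probability $2^{-j}$, and $j\le\min(k_L,2)$. Applying the last sentence of Theorem 3 to an optimal flow, and averaging over $z$, we get

$$\max_z f(S_z)\ \ge\ 2^{-r}\sum_z f(S_z)\ \ge\ 2^{-\min(k_L,2)}\,\mathrm{OPT}.$$

There are $2^r\le 2k_L+1$ vectors $z$. We try them all and keep the best flow.

**Theorem 5.** *Directed MaxIMTF has a deterministic $2^{\min(k_L,2)}$-approximation algorithm that uses at most $2k_L+1$ maximum flow computations.*

The ratio is $1$ for $k_L=0$, $2$ for $k_L=1$, and $4$ for $k_L\ge2$. It never exceeds $2\log_2(k_L+2)$, so part 3 follows and the proof of the main result is complete.

The algorithm of [2] also returns a multiterminal cut that certifies its ratio. Theorem 3 gives this as well, if the sets $S$ are taken from Spencer's completely separating system [13].

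**Theorem 6.** *In any digraph, one can find in polynomial time an integer multiterminal flow of some value $F$ and a multiterminal cut of capacity at most $2\log_2(k_L+2)\,F$.*

*Proof.* Let $\ell=\lfloor2\log_2(k_L+2)\rfloor\ge2$, and write $\beta_n=\binom{n}{\lfloor n/2\rfloor}$. We have $\beta_2,\beta_3,\beta_4,\beta_5=2,3,6,10$. Also $\beta_{n+2}\ge2\beta_n$, since a subset can be extended by either of two new elements. Hence $\beta_n\ge2^{(n+1)/2}$ for $n\ge4$, and in all cases

$$\beta_\ell\ \ge\ 2^{(\ell+1)/2}-2\ >\ k_L .$$

We can thus give the lonely terminals distinct sets $B_t\subseteq\{1,\dots,\ell\}$ of size $\lfloor\ell/2\rfloor$. They can be found by enumeration, since $2^\ell\le(k_L+2)^2$. Put $S_j=\{t\in T_L: j\in B_t\}$ for $1\le j\le\ell$.

A $T$-path from $s$ to $t$ is $S_j$-admissible provided that $j\in B_s$ if $s$ is lonely, and $j\notin B_t$ if $t$ is lonely. Such an index $j$ always exists, because the sets $B_t$ are nonempty proper subsets and none contains another. Therefore $\bigcup_j C_{S_j}$ is a multiterminal cut. Its capacity is at most $\ell F$, where $F=\max_j f(S_j)$, and Theorem 3 supplies a flow of value $F$. □

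## 4 Conclusion and Open Problems

The hard cases of Bentz's classification follow from the identity $\mathrm{OPT}=|E|+\alpha(H)$. The tractable cases and the approximation follow from deciding which lonely terminals send and which receive. By the lower bound of [3], the ratio $2$ for $k_L=1$ is best possible unless P = NP. For unrestricted $k_L$, our result and [3] leave the best ratio between $2$ and $4$. Can the ratio $2$ be achieved in general, as it can for MinMTC [8]?

## References

1. Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem. Journal of Algorithms **7** (1986) 567–583.
2. Bentz, C.: The maximum integer multiterminal flow problem. ICCSA 2006, LNCS **3982** (2006) 738–747.
3. Bentz, C.: The maximum integer multiterminal flow problem in directed graphs. Operations Research Letters **35** (2007) 195–200.
4. Costa, M.-C., Létocart, L., Roupin, F.: Minimal multicut and maximal integer multiflow: a survey. European Journal of Operational Research **162** (2005) 55–69.
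5. Even, S., Itai, A., Shamir, A.: On the complexity of timetable and multicommodity flow problems. SIAM Journal on Computing **5** (1976) 691–703.
6. Fortune, S., Hopcroft, J., Wyllie, J.: The directed subgraph homeomorphism problem. Theoretical Computer Science **10** (1980) 111–121.
7. Garg, N., Vazirani, V.V., Yannakakis, M.: Multiway cuts in directed and node weighted graphs. ICALP 1994, LNCS **820** (1994) 487–498.
8. Naor, J., Zosin, L.: A 2-approximation algorithm for the directed multiway cut problem. Proceedings FOCS'97 (1997) 548–553.
9. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations. Plenum (1972) 85–103.
10. Luby, M.: A simple parallel algorithm for the maximal independent set problem. SIAM Journal on Computing **15** (1986) 1036–1053.
11. Naves, G.: The hardness of routing two pairs on one face. arXiv:0911.3024 (2009).
12. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003), Chapter 10.
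13. Spencer, J.: Minimal completely separating systems. Journal of Combinatorial Theory **8** (1970) 446–447.
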